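# Where Does √(2/3) Come From? A Three-Draw Proof of the Ranking Cost of Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressing an observable can lower the best AUROC available to a failure detector. Anonymous (2027) computes this loss, determines when it vanishes, and bounds it by $\sqrt{2I/3}$, where $I$ is the discarded outcome information and the constant is optimal. We give a short, self-contained proof of the whole theorem. The original argument passes through an inequality for the Gini mean difference. Ours expands one product of nonnegative mean, built from three independent draws, and obtains the factor $1/3$ from their symmetry. Making that mean vanish produces the example that proves optimality. The same product gives the companion bound $\sqrt{(\Sigma_1+\Sigma_0)/12}$ on the value of time direction without using mutual information.

## 1 Introduction

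A runtime failure detector scores an observable $X$ of an episode, often after compressing it to $Z=\phi(X)$. The main theorem of Anonymous (2027, Theorem 2), hereafter *the source*, describes the resulting drop $\Delta_\phi$ in the best achievable AUROC. Its exact formulas and its criterion for zero loss follow quickly from a classical identity. The substantial part is the sharp bound $\Delta_\phi^2\le\frac23 I$.

The source derives that bound from a Gini-mean-difference inequality and Pinsker's inequality. The usual proof of the former rewrites the mean difference as a covariance with a uniform rank variable, computes the variance of that variable, and applies Cauchy–Schwarz. On a finite space, constructing the rank variable also requires quantiles or a treatment of ties. How much of this does the theorem need?

It needs only an observation about three numbers. Let each number multiply the signs of its comparisons with the other two. The largest and smallest get $+1$ and the middle one gets $-1$, so the average is $1/3$. Ties cannot raise it. Inserting this into one product gives

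$$3\Delta_\phi^2\le 4V,$$

where $V$ is the mean squared change in the success posterior. Concavity gives $2V\le I$, which proves the bound (Theorem 2). When the compression forgets the direction of time, a direct estimate of $V$ gives the source's second sharp bound (Theorem 3).

## 2 Related work

The argument draws on three bodies of work.

**Ranking losses.** Theorems 2 and 3 below are Theorems 2 and 4 of the source. We keep its argument for parts (i) and (ii) of Theorem 2. The posterior form of the optimal AUROC is classical (Clémençon et al., 2008; see Ushio et al., 2026, for a recent proof). Agarwal (2014) bounds ranking regret through squared posterior error and strong concavity, which yields $\Delta_\phi\le\sqrt{8I}$ here. Our entropy step is that standard concavity argument, an averaged form of Pinsker's inequality.

**Mean difference and variance.** The bound $\mathbb E|W-W'|\le\frac{2}{\sqrt3}\sqrt{\operatorname{Var}W}$ for independent copies is known as Glasser's inequality (Glasser, 1962). Uniform laws are its extremizers. The covariance proof appears in Edelmann et al. (2020) and Mohammed (2026), and the version for $m$ equally weighted points is also known (see Priest, 2026, Proposition 4). Xu & Tan (2026) study AUROC hidden within ordered bins; their Lemma 1 contains $3\Delta_\phi^2\le4V$ for constant $\phi$. We use none of these results as an input.

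**Rank statistics.** Products of signs over triples are a classical device in rank correlation (Hoeffding, 1948). Our identity (8), after taking expectations, is the known formula for the variance of a mid-rank (see Parzen, 2004). Our contribution is to apply it directly to the compression loss, so that one calculation supplies the bound, the handling of ties, and the extremal example.

## 3 Preliminaries

This section sets notation, following the source where possible.

**Outcome laws and scores.** Let $P_1,P_0$ be laws on a finite set $\mathcal X$, with mass functions $p_1,p_0$. For independent $X^+\sim P_1$ and $X^-\sim P_0$, and with $\operatorname{sgn}0=0$, define

$$\mathrm{AUROC}(s):=\tfrac12+\tfrac12\,\mathbb E\operatorname{sgn}\big(s(X^+)-s(X^-)\big),\qquad A^\star(X):=\sup_{s:\mathcal X\to\mathbb R}\mathrm{AUROC}(s).$$

**The balanced law.** Let $Y$ be a fair bit, and let $X\sim P_y$ given $Y=y$. Then $X$ has law $M=\frac12(P_1+P_0)$ and success posterior $\eta=p_1/(p_1+p_0)$. On states of zero mass, set $\eta=\frac12$. Since $p_1=2M\eta$ and $p_0=2M(1-\eta)$,

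$$D_{xz}:=p_1(x)p_0(z)-p_1(z)p_0(x)=4M(x)M(z)\big(\eta(x)-\eta(z)\big).\tag{1}$$

**Compression.** For $Z=\phi(X)$, put $C_a:=\phi^{-1}(a)$ and $\eta_Z(a):=\mathbb E[\eta(X)\mid Z=a]$. The ranking loss and the information loss, in nats under the balanced law, are

$$\Delta_\phi:=A^\star(X)-A^\star(Z),\qquad I:=I_{\rm bal}(Y;X\mid Z).$$

**Three draws.** Let $(X_i,Y_i)$, $i=1,2,3$, be independent copies of $(X,Y)$, and write

$$\eta_i:=\eta(X_i),\quad q_i:=\eta_Z(\phi(X_i)),\quad e_i:=\eta_i-q_i,\quad S_{ij}:=\operatorname{sgn}(\eta_i-\eta_j),\quad V:=\mathbb E e_1^2.$$

Thus $e_i$ is the part of the posterior that compression removes, and $S_{ij}$ records how the uncompressed posterior orders two draws.

## 4 Main results

We state each result with the idea of its proof. The appendices contain the full arguments.

### 4.1 Background: the best achievable AUROC

**Lemma 1** (Posterior form; standard)**.**

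$$A^\star(X)-\tfrac12=\mathbb E|\eta_1-\eta_2|=\tfrac14\sum_{x,z}|D_{xz}|.\tag{2}$$

The reason is that the score $\eta$ orders every pair optimally at once.

### 4.2 Why compression costs at most √(2I/3)

**Theorem 2** (Cost of compression; Anonymous, 2027)**.** *Let $\phi$ be any map on the finite set $\mathcal X$.*

*(i) The loss equals*

$$\Delta_\phi=\mathbb E|\eta_1-\eta_2|-\mathbb E|q_1-q_2|
=\tfrac14\sum_{a,b}\Big[\sum_{x\in C_a,\,z\in C_b}|D_{xz}|-\Big|\sum_{x\in C_a,\,z\in C_b}D_{xz}\Big|\Big].\tag{3}$$

*(ii) The following are equivalent: $\Delta_\phi=0$; $\eta$ is $M$-almost surely constant on each fiber $C_a$; $Y\perp X\mid Z$ under the balanced law.*

*(iii) The loss satisfies*

$$0\le\Delta_\phi\le\min\Big\{\tfrac12,\sqrt{\tfrac23 I}\Big\},\tag{4}$$

*and no constant below $\sqrt{2/3}$ works for all finite spaces.*

The proof of (iii) fits in one display. For every $t\ge0$,

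$$0\le\mathbb E\big[(e_1-tS_{12})(e_1-tS_{13})\big]\le\tfrac12I-t\Delta_\phi+\tfrac13t^2.\tag{5}$$

The first inequality holds because the two factors are independent and identically distributed given $X_1$. The second bounds the three terms of the expanded product. Taking $t=\frac32\Delta_\phi$ gives $\Delta_\phi^2\le\frac23I$. For optimality, we choose the posterior so that each factor has conditional mean zero (Appendix A).

### 4.3 What the same product says about time direction

Let $\mathsf R$ be an involution of $\mathcal X$, possibly with fixed points. Put $U:=\{X,\mathsf RX\}$ and $\Sigma_y:=D_{\rm KL}(P_y\,\|\,P_y\circ\mathsf R)\in[0,\infty]$.

**Theorem 3** (Value of time direction; Anonymous, 2027)**.** *We have*

$$0\le A^\star(X)-A^\star(U)\le\min\Big\{\tfrac12,\sqrt{\tfrac{\Sigma_1+\Sigma_0}{12}}\Big\},\tag{6}$$

*and no constant below $1/\sqrt{12}$ works for all finite spaces.*

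The source reaches this through conditional information and a sharp binary divergence inequality. Both can be skipped. Within an orbit, outcome and direction are two bits, and regressing each on the other gives $16V\le\Sigma_1+\Sigma_0$. The example for Theorem 2 proves optimality here too (Appendix B).

Keeping the probability of a three-way tie gives a refinement.

**Corollary 4** (Fixed number of states)**.** *On spaces with $m\ge2$ states, the optimal constants in (4) and (6) are $\sqrt{\frac23(1-m^{-2})}$ and $\sqrt{\frac1{12}(1-m^{-2})}$.*

## 5 Discussion, limitations, and conclusion

The constant $\sqrt{2/3}$ reflects two facts: three draws are exchangeable, and binary entropy has second derivative at most $-4$. The proof uses no Gini inequality, quantile function, rank transform, or tie-breaking. Even the extremal example needs no integral or sum-of-squares formula, because the sign identity computes its moments.

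**Limitations.** The simplification concerns Theorem 2(iii), including optimality, and Theorem 3. Parts (i) and (ii) were already immediate. The gain is in economy, since the ingredients are classical: $\mathbb E[S_{12}\mid X_1]$ is a centered mid-rank, so (5) is a relative of the covariance proof of Glasser's inequality. The source's appendices were not available to us, and our comparison is with the route described in its main text. We know of no other proof of the full theorem.

## AI use statement

An AI system produced the proofs and text of this note. They have not been formally verified.

## Reproducibility statement

Appendices A and B prove every numbered result. No cited result is used as a premise.

## A Proof of the compression theorem

**Proof of Lemma 1.** The events $(Y_1,Y_2)=(1,0)$ and $(0,1)$ each have probability $\frac14$. With $\sigma:=\operatorname{sgn}(s(X_1)-s(X_2))$, this gives

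$$\mathrm{AUROC}(s)-\tfrac12=\mathbb E[(Y_1-Y_2)\sigma]=\mathbb E[(\eta_1-\eta_2)\sigma]\le\mathbb E|\eta_1-\eta_2|.$$

Equality holds for $s=\eta$. The second form in (2) follows from (1). ∎

**Proof of Theorem 2.**

*Part (i).* The observable $Z$ has posterior $\eta_Z$. By bilinearity, its analogue of $D$ at $(a,b)$ is $\sum_{x\in C_a,z\in C_b}D_{xz}$. Apply Lemma 1 to $X$ and to $Z$, and subtract.

*Part (ii).* Each bracket in (3) is nonnegative, so $\Delta_\phi\ge0$. Since $D$ is antisymmetric, the bracket with $a=b$ equals $\sum_{x,z\in C_a}|D_{xz}|$. By (1), $\Delta_\phi=0$ therefore forces $\eta$ to be almost surely constant on each fiber, that is, $\eta_1=q_1$ almost surely. Conversely, this equality gives $\Delta_\phi=0$ by (3). It also reads $\Pr(Y=1\mid X,Z)=\Pr(Y=1\mid Z)$, which is $Y\perp X\mid Z$.

*Part (iii): the bound.* Both optimal AUROCs lie in $[\frac12,1]$, so $\Delta_\phi\le\frac12$. We now estimate the three terms of the product in (5).

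First, $|\eta_1-\eta_2|=(\eta_1-\eta_2)S_{12}$ and $|q_1-q_2|\ge(q_1-q_2)S_{12}$. By (3) and symmetry,

$$\Delta_\phi\le\mathbb E[(e_1-e_2)S_{12}]=2\,\mathbb E[e_1S_{12}].\tag{7}$$

Second,

$$S_{12}S_{13}+S_{21}S_{23}+S_{31}S_{32}=\mathbf 1\{\eta_1,\eta_2,\eta_3\text{ are not all equal}\}.\tag{8}$$

Indeed, up to order, the summands are $1,-1,1$ for distinct values, $0,0,1$ if exactly two agree, and $0,0,0$ if all agree. They have the same expectation, so $c:=\mathbb E[S_{12}S_{13}]\le\frac13$.

Third, the binary entropy $h$ has $h''(p)=-1/(p(1-p))\le-4$, so $h(p)+2p^2$ is concave on $[0,1]$. Since $q_1=\mathbb E[\eta_1\mid\phi(X_1)]$, Jensen's inequality gives

$$I=\mathbb Eh(q_1)-\mathbb Eh(\eta_1)\ge2\,\mathbb E[\eta_1^2-q_1^2]=2V.\tag{9}$$

Given $X_1$, the variables $e_1-tS_{12}$ and $e_1-tS_{13}$ are independent with the same mean, so the conditional mean of their product is a square. Hence, for $t\ge0$,

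$$0\le\mathbb E\big[(e_1-tS_{12})(e_1-tS_{13})\big]=V-2t\,\mathbb E[e_1S_{12}]+ct^2\le V-t\Delta_\phi+ct^2.\tag{10}$$

Take $t=\frac32\Delta_\phi$ and use $c\le\frac13$. Together with (9), this gives

$$3\Delta_\phi^2\le4V\le2I.\tag{11}$$

*Part (iii): optimality.* Let $\mathcal X=\{1,\dots,m\}$ with $m\ge2$, let $\phi$ be constant, and for $0<\varepsilon<\frac12$ set

$$r(x):=\frac1m\sum_{z=1}^m\operatorname{sgn}(x-z),\qquad p_1:=\frac{1+2\varepsilon r}{m},\qquad p_0:=\frac{1-2\varepsilon r}{m}.\tag{12}$$

The function $r$ is strictly increasing, sums to zero, and satisfies $|r|<1$. Thus $p_1,p_0$ are laws, $M$ is uniform, $\eta=\frac12+\varepsilon r$, and $q_i=\frac12$. Moreover,

$$e_1=\varepsilon r(X_1),\qquad \mathbb E[S_{12}\mid X_1]=r(X_1),\qquad \mathbb E\,r(X_1)^2=c=\tfrac13(1-m^{-2}),$$

where the value of $c$ comes from (8). As $q_1=q_2$, equality holds in (7). Therefore $\Delta_\phi=2\varepsilon c>0$ and $V=\varepsilon^2c$.

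On $[\frac12-\varepsilon,\frac12+\varepsilon]$, the function $h(p)+2p^2/(1-4\varepsilon^2)$ is convex. The Jensen step (9) then runs in reverse and gives $I\le2V/(1-4\varepsilon^2)$. Consequently,

$$\frac{\Delta_\phi^2}{I}\ge2c\,(1-4\varepsilon^2)=\tfrac23(1-m^{-2})(1-4\varepsilon^2).\tag{13}$$

Let $\varepsilon\to0$ and $m\to\infty$. ∎

## B Proofs for time direction and a fixed number of states

**Proof of Theorem 3.** Take $\phi(x)=\{x,\mathsf Rx\}$. We already have $0\le\Delta_\phi\le\frac12$ and $3\Delta_\phi^2\le4V$, so (6) follows once we show

$$16V\le\Sigma_1+\Sigma_0.\tag{14}$$

Fixed points and orbits of zero mass contribute nothing to either side. Fix any other orbit $O=\{x,x'\}$ and condition on $X\in O$. Write $e:=\eta(X)-\eta_Z(O)$. Let $B=1$ if $X=x$ and $B=-1$ otherwise, and put $u_y:=\mathbb E[B\mid Y=y,O]$, with $u_y:=0$ if $P_y(O)=0$.

We claim that $4\,\mathbb E[e^2\mid O]\le\mathbb E[u_Y^2\mid O]$. If $B$ or $Y$ is almost surely constant on $O$, then $e=0$. Otherwise let $\rho$ be their correlation. Every function of a two-valued variable is affine, so $\eta(X)$ is the least-squares line of $Y$ on $B$, and $u_Y$ is that of $B$ on $Y$. With all moments conditional on $O$,

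$$\mathbb Ee^2=\rho^2\operatorname{Var}Y\le\tfrac14\rho^2,\qquad
1-\mathbb Eu_Y^2=\mathbb E(B-u_Y)^2=(1-\rho^2)\operatorname{Var}B\le1-\rho^2.$$

These two estimates prove the claim.

The masses $p_y(x)$ and $p_y(x')$ are $\frac12P_y(O)(1\pm u_y)$. Also $u\ln\frac{1+u}{1-u}=2u^2+\frac23u^4+\cdots\ge2u^2$, with value $+\infty$ at $u=\pm1$. So the contribution of $O$ to $\Sigma_1+\Sigma_0$ is

$$\sum_yP_y(O)\,u_y\ln\frac{1+u_y}{1-u_y}\ge2\sum_yP_y(O)u_y^2=4M(O)\,\mathbb E[u_Y^2\mid O]\ge16M(O)\,\mathbb E[e^2\mid O].$$

Summing over orbits gives (14).

For optimality, use (12) with $\mathsf Rx=m+1-x$. Since $r\circ\mathsf R=-r$, every orbit has posterior $\frac12$, and again $\Delta_\phi=2\varepsilon c$. The same antisymmetry gives

$$\Sigma_1=\Sigma_0=\mathbb E\Big[2\varepsilon r(X)\ln\frac{1+2\varepsilon r(X)}{1-2\varepsilon r(X)}\Big]=8\varepsilon^2c+O(\varepsilon^4).$$

Hence

$$\lim_{\varepsilon\to0}\frac{\Delta_\phi^2}{\Sigma_1+\Sigma_0}=\frac c4=\frac{1-m^{-2}}{12},\tag{15}$$

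which tends to $\frac1{12}$ as $m\to\infty$. ∎

**Proof of Corollary 4.** On $m$ states, convexity gives $\Pr(\eta_1=\eta_2=\eta_3)\ge\sum_xM(x)^3\ge m^{-2}$. By (8), $c\le c_m:=\frac13(1-m^{-2})$. Taking $t=\Delta_\phi/(2c_m)$ in (10) yields $\Delta_\phi^2\le4c_mV$. The two upper bounds now follow from (9) and (14). Their optimality follows from (13) and (15), with $m$ fixed and $\varepsilon\to0$. ∎
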